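\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MaxCut}{MaxCut}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\MTP}{\mathrm{MTP}_2}

\begin{document}

\title{The $\mathrm{MTP}_2$ MaxCut Inequality via Conditional Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smirnov proved a weighted MaxCut inequality for the fully conditioned
covariances of an $\mathrm{MTP}_2$ law on $\{0,1\}^n$, using quantum
probability. We give a short classical proof. Reveal each coordinate
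with probability $1/2$, and replace every hidden $\pm1$ spin by the
negative of its conditional mean. This gives a MaxCut inequality for
averaged conditional covariances, without absolute values, under any
law on $\{0,1\}^n$. For an $\mathrm{MTP}_2$ law, these covariances are
nonnegative and do not increase in expectation as more coordinates are
revealed. Smirnov's inequality follows.
\end{abstract}

\maketitle

\section{Main results}\label{intro}

Consider a random vector $X=(X_1,\dots,X_n)$ in $\{0,1\}^n$, $n\ge2$.
Its law $\mu$ is called $\MTP$ (multivariate totally positive of order
two) when
\[
\mu(x)\,\mu(y)\le\mu(x\wedge y)\,\mu(x\vee y)
\qquad\text{for all }x,y\in\{0,1\}^n,
\]
with $\wedge$ and $\vee$ the coordinatewise minimum and maximum. We
allow $\mu$ to have zeros. Write $X_A$ for the coordinates indexed by
$A\subset[n]$. The fully conditioned covariances of $X$ are the numbers
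\[
C_{ij}=\E\bigl[\,\bigl|\Cov(X_i,X_j\mid X_{[n]\setminus\{i,j\}})\bigr|\,\bigr],
\qquad i\ne j.
\]
Given a graph $G$ on $[n]$ with edge weights $w_{ij}=w_{ji}$, put
\[
W=\sum_{i<j}w_{ij},
\qquad
\MaxCut(G,w)=\max_{B\subset[n]}\ \sum_{i\in B,\ j\notin B}w_{ij}.
\]

The purpose of this note is to give a simpler proof of the following
theorem.

\begin{theorem}[Smirnov {\cite[Theorem~1.1]{Smirnov}}]\label{thm:main}
If the law of $X\in\{0,1\}^n$ is $\MTP$ and all $w_{ij}\ge0$, then
\[
\sum_{i<j}w_{ij}C_{ij}\le 2\MaxCut(G,w)-W.
\]
\end{theorem}

The numbers $C_{ij}$ are invariant under the substitutions
$X_k\mapsto1-X_k$. The theorem therefore extends to signed $\MTP$ laws,
those that such substitutions can make $\MTP$. With unit weights, the
largest cut has $\lfloor n^2/4\rfloor$ edges, so every signed $\MTP$
law satisfies
\begin{equation}\label{eq:unit}
\sum_{i<j}C_{ij}\le
2\left\lfloor\frac{n^2}{4}\right\rfloor-\binom n2\le\frac n2.
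\end{equation}

The proof in \cite{Smirnov}, the only earlier one known to us, obtains
a random cut by measuring commuting Pauli observables in the quantum
state with amplitudes $\sqrt{\mu(x)}$. In classical terms, that cut is
sampled from the squared modulus of a Fourier--Walsh transform of
$\sqrt\mu$ twisted by complex phases. Its correlations are then
compared with the $C_{ij}$.

We also produce a random cut, but a fractional one, which is read off
from a sample of $X$. No operators, Fourier analysis, or square roots
are involved. In \S\,\ref{means} we compute its correlations exactly
from the definition of conditional covariance. In \S\,\ref{full} we
compare them with the $C_{ij}$ by the law of total covariance. The only
other ingredient is the classical fact that marginals of $\MTP$ laws are
$\MTP$ \cite{AD,KR}, whose short proof we include. In
\S\,\ref{rounding} we recall Smirnov's application to correlation
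rounding.

\medskip
\noindent\textbf{Attribution.}
Conditioning on a random set of coordinates is the idea behind the
pinning lemma of Montanari \cite{Montanari} and Raghavendra and Tan
\cite{RT}. A related bound on expected conditional covariances, in the
semidefinite order and for Gaussian observations, is due to Eldan
\cite{Eldan}; El Alaoui and Montanari \cite{EM} prove it through the
conditional mean. Identity \eqref{eq:step} below is the usual partial
covariance formula, and its variance version is a basic tool of
correlation rounding \cite{BRS}. We have not seen the construction
\eqref{eq:S} or the identity \eqref{eq:identity} elsewhere.

\section{Signed conditional means}\label{means}

In this section the law of $X$ is arbitrary. For $i\ne j$ and
$A\subset[n]$, set
\[
K_{ij}(A)=\E\bigl[\Cov(X_i,X_j\mid X_A)\bigr],
\qquad
D_{ij}=\frac1{2^{n-2}}\sum_{A\subset[n]\setminus\{i,j\}}K_{ij}(A).
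\]

\begin{theorem}\label{thm:half}
For any random vector $X\in\{0,1\}^n$ and any weights $w_{ij}\ge0$,
\[
\sum_{i<j}w_{ij}D_{ij}\le2\MaxCut(G,w)-W.
\]
\end{theorem}

\begin{proof}
Let $\sigma_i=2X_i-1$. For $A\subset[n]$, let $\varepsilon_i^A=1$ if
$i\in A$ and $\varepsilon_i^A=-1$ otherwise, and define
\begin{equation}\label{eq:S}
S_i^A=\varepsilon_i^A\,\E[\sigma_i\mid X_A]\in[-1,1].
\end{equation}
By the definition of conditional covariance,
\[
\E[\sigma_i\mid X_A]\,\E[\sigma_j\mid X_A]
=\E[\sigma_i\sigma_j\mid X_A]-4\Cov(X_i,X_j\mid X_A).
\]
Hence, for $i\ne j$,
\[
\E[S_i^AS_j^A]
=\varepsilon_i^A\varepsilon_j^A\,\E[\sigma_i\sigma_j]
-4\,\varepsilon_i^A\varepsilon_j^A\,K_{ij}(A).
\]
Average this over all $2^n$ sets $A$. The first term averages to zero,
since $\E[\sigma_i\sigma_j]$ does not depend on $A$. The second term
vanishes if $A$ contains $i$ or $j$, and for every other $A$ we have
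$\varepsilon_i^A\varepsilon_j^A=1$. Therefore
\begin{equation}\label{eq:identity}
\avg_{A\subset[n]}\E[S_i^AS_j^A]=-D_{ij}.
\end{equation}

The function $Q(s)=-\sum_{i<j}w_{ij}s_is_j$ is affine in each variable,
so it attains its maximum over $[-1,1]^n$ at some $s\in\{-1,1\}^n$.
There $Q(s)+W$ is twice the weight of the cut defined by the signs of
$s$. Thus
\[
\sum_{i<j}w_{ij}D_{ij}
=\avg_{A\subset[n]}\E[Q(S^A)]
\le2\MaxCut(G,w)-W.\qedhere
\]
\end{proof}

\section{From partial to full conditioning}\label{full}

It remains to show that $C_{ij}\le D_{ij}$ for $\MTP$ laws. The first
lemma is standard \cite{KR}. Its proof is the one-coordinate step in
the four functions theorem of Ahlswede and Daykin \cite{AD}.

\begin{lemma}\label{lem:positive}
If the law of $X$ is $\MTP$, then so are its marginals, and
\[
\Cov(X_i,X_j\mid X_A)\ge0
\]
for every $A\subset[n]$ and all distinct $i,j\notin A$.
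\end{lemma}

\begin{proof}
For the first claim it suffices to sum out one coordinate, say the
last. Fix $x,y\in\{0,1\}^{n-1}$ and, for $s\in\{0,1\}$, write
\[
a_s=\mu(x,s),\quad b_s=\mu(y,s),\quad
c_s=\mu(x\wedge y,s),\quad d_s=\mu(x\vee y,s).
\]
We want $(a_0+a_1)(b_0+b_1)\le(c_0+c_1)(d_0+d_1)$. Since
$a_sb_s\le c_sd_s$, it is enough to show $u+v\le p+q$ for the cross terms
\[
u=a_0b_1,\quad v=a_1b_0,\quad p=c_0d_1,\quad q=c_1d_0.
\]
The $\MTP$ condition gives $u,v\le p$ and $uv=(a_0b_0)(a_1b_1)\le pq$.
If $p=0$, then $u=v=0$. Otherwise $(p-u)(p-v)\ge0$ yields
$u+v\le p+uv/p\le p+q$.

For the second claim, fix a value $z$ of $X_A$ of positive probability
and put $\pi_{st}=\mathbb P(X_i=s,\,X_j=t\mid X_A=z)$. The conditional
covariance equals $\pi_{11}\pi_{00}-\pi_{10}\pi_{01}$. This is
nonnegative because the law of $X_{A\cup\{i,j\}}$ is $\MTP$.
\end{proof}

\begin{lemma}\label{lem:monotone}
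If the law of $X$ is $\MTP$ and $i,j,k\notin A$ are distinct, then
\[
K_{ij}(A\cup\{k\})\le K_{ij}(A).
\]
\end{lemma}

\begin{proof}
Fix a value of $X_A$ of positive probability and work under the
conditional law. Since $X_k$ takes at most two values, we can write
\[
\E[X_\ell\mid X_k]=\alpha_\ell+\beta_\ell X_k,
\qquad \ell\in\{i,j\}.
\]
If $X_k$ is constant, take $\beta_\ell=0$. Otherwise
$\beta_\ell=\Cov(X_\ell,X_k)/\Var(X_k)$, which is nonnegative by
Lemma~\ref{lem:positive}. The law of total covariance gives
\begin{equation}\label{eq:step}
\Cov(X_i,X_j)-\E\bigl[\Cov(X_i,X_j\mid X_k)\bigr]
=\beta_i\beta_j\Var(X_k)\ge0.
\end{equation}
Now average over the value of $X_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:positive}, the absolute value in the definition of
$C_{ij}$ can be dropped. Repeated use of Lemma~\ref{lem:monotone} then
gives
\[
C_{ij}=K_{ij}([n]\setminus\{i,j\})\le K_{ij}(A)
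\qquad\text{for every }A\subset[n]\setminus\{i,j\}.
\]
Hence $C_{ij}\le D_{ij}$. As the weights are nonnegative,
Theorem~\ref{thm:half} completes the proof.
\end{proof}

\begin{remark}
We have proved the theorem exactly as stated in \cite{Smirnov}. Its
constant is not optimal: inserting $\sqrt{ad}+\sqrt{bc}\le1/2$ into the
proof of \cite[Lemma~3.1]{Smirnov} divides the right-hand side by four.
Our argument does not give that refinement.
\end{remark}

\section{On correlation rounding}\label{rounding}

For $0\le t\le n-2$, consider
\[
\operatorname{avgCov}_{\mid t}(X)
=\avg_{|J|=t}\ \avg_{\substack{i,j\notin J\\ i\ne j}}
\E\bigl[\,|\Cov(X_i,X_j\mid X_J)|\,\bigr].
\]
Raghavendra and Tan \cite{RT} showed that, for $n$ large in terms of
$\varepsilon$, this quantity is at most $\varepsilon$ for some
$t=O(\varepsilon^{-2})$. Conjecture~A of Allen and O'Donnell \cite{AO},
made jointly with Zhou, asks for $t=O(\varepsilon^{-1})$. Jain, Koehler,
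and Risteski \cite{JKR} refuted it for general laws. Smirnov
\cite{Smirnov} established it for signed $\MTP$ laws, in the form
\[
\operatorname{avgCov}_{\mid t}(X)\le\frac1{t+1}.
\]
His deduction, which we recall, now rests on classical arguments alone.

\begin{proof}
Group the triples $(J,i,j)$ according to the set $U=J\cup\{i,j\}$. This
expresses $\operatorname{avgCov}_{\mid t}(X)$ as the average, over
$|U|=t+2$, of the mean fully conditioned covariance of $X_U$. By
Lemma~\ref{lem:positive}, the law of $X_U$ is signed $\MTP$. By
\eqref{eq:unit}, each of these means is at most
\[
\binom{t+2}{2}^{-1}\frac{t+2}{2}=\frac1{t+1}.\qedhere
\]
\end{proof}

\end{document}
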